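\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Ran}{Ran}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\HH}{\mathcal H_0^1(\Omega)}
\newcommand{\R}{\mathbb R}

\title[Null controllability with an interior degenerate point]{Carleman estimates and a sharp null controllability criterion for a class of parabolic equations with one interior degenerate point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
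We consider the Dirichlet problem for $\partial_t-\Div(a(|x|)A(x)\nabla)$ in a bounded connected $C^2$ domain of $\R^N$, $N\ge2$, containing the origin. The matrix $A$ is symmetric, Lipschitz and uniformly elliptic. For $a(r)=r^\alpha$, $0<\alpha<2$, we prove a Carleman estimate with an arbitrary open observation region and a constant independent of the solution. Next we assume only that $ra'/a$ is nonnegative, bounded and monotone near $0$. We show that null controllability by controls supported away from the origin holds if and only if $\int_0^1 r/a(r)\,dr<\infty$. In that case it holds from every space-time set of positive measure. If the limit of $ra'/a$ at $0$ is less than $2$, we also obtain a spectral inequality and the optimal order $e^{C/T}$ for the cost of fast controls acting on a fixed set of positive measure.
\end{abstract}

\maketitle

\section{Introduction}

When the diffusivity of a medium vanishes at a point, heat enters and leaves the neighborhood of that point slowly. It is then unclear whether a control placed elsewhere can bring the whole temperature to zero. Unique continuation gives only approximate controllability. Null controllability requires an estimate which is uniform over all solutions of the adjoint equation, and Carleman inequalities are the usual source of such estimates.

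For uniformly parabolic operators the theory goes back to \cite{FI,LR}, and it was extended to measurable control sets in \cite{PW,AEWZ,BM}. In one dimension, the coefficient $x^\alpha$ with a degenerate endpoint allows null controllability from a region away from that endpoint exactly when $\alpha<2$ (see \cite{CMV}). Coefficients with $xa'\le Ka$, $K<2$, are treated in \cite{ACF}. For interior degeneracy we refer to \cite{FM} and to \cite{CFM}, where control from one side of the degenerate point is shown to require $\alpha<1$.

In higher dimensions, boundary degeneracy is the subject of \cite{CMV2}. Wu, Hu, Liu and Yang \cite{WHLY} studied the operator $\partial_t-\Div(|x|^\alpha A\nabla)$, with $0<\alpha<2$ and $A\in C^1$, in a domain containing $0$. They obtained null controllability when the control region $\om_0$ contains $0$. When $0\notin\om_0$, the constant in their Carleman estimate depends on the solution, and their conclusion is approximate controllability \cite[Theorems 2.5--2.7 and Remark 2.8]{WHLY}. Recently Yang, Guo and Zhong \cite{YGZ} proved null controllability from any open set away from the origin for $A=I$, $0<\alpha<2$ and $C^3$ domains, by approximating the equation with uniformly parabolic ones. To our knowledge this is the strongest earlier result on the problem. Quantitative unique continuation is studied in \cite{YGZZ}, and measurable control sets for a different degenerate model in \cite{YGGS}.

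A general matrix $A$ is not a perturbation of the identity. The weight $|x|^{2-\alpha}$, which is natural for $A=I$, loses its convexity at every scale when $A(0)$ is sufficiently anisotropic (Remark \ref{rem:convex}). We use a weight that vanishes to high order at the origin. It is convex there, but it gives no information in a small core whose radius depends on the time and on the Carleman parameter. In the core we prove a second estimate, whose weight depends on time only. The errors made in joining the two estimates are exponentially small.

This paper goes beyond \cite{WHLY,YGZ} in three ways. First, for $0<\alpha<2$ we prove a Carleman estimate with a uniform constant for every Lipschitz matrix $A$ and every open $\om_0$. It gives null controllability, also with time-dependent bounded potentials and drifts of size $O(|x|^{\alpha/2})$. Second, for the equation without lower order terms, we replace $|x|^\alpha$ by any $a(|x|)$ satisfying the monotonicity hypothesis (H) below. We prove that control from outside a neighborhood of $0$ is possible if and only if $r/a(r)$ is integrable at $0$, and that every space-time set of positive measure is then a control set. This covers coefficients which vanish faster than every power $r^\alpha$ with $\alpha<2$. Third, when the limit of $ra'/a$ is less than $2$, we find the optimal order of the cost of fast controls.

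Several ingredients are borrowed. Away from the origin our weights are those of Fursikov and Imanuvilov \cite{FI}. Matching them with a special profile at a singular point is an idea of Ervedoza \cite{Er}. The multiplier $x\cdot\nabla+N/2$ is that of Rellich and Morawetz. We pass from resolvent estimates to wave observability as in \cite{BZ}. Duyckaerts and Miller \cite{DM} showed that resolvent conditions with a logarithmic margin imply parabolic null controllability. Here no margin is available, and the control set is much smaller than the set seen by the resolvent estimate. Propagation of smallness comes from \cite{LM,BM}, and the final iteration is a variant of those in \cite{LR,Mi,PW}. For $A=I$ the integral in our criterion is the one in Feller's test for an entrance boundary of the radial diffusion.

Section 2 states the results. Section 3 contains the functional setting and some lemmas. The Carleman estimate is proved in Section 4. Section 5 treats the two cases of the integral criterion. The proofs of two lemmas on propagation of smallness are given in the Appendix.

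\section{Main results}

Let $\Om\subset\R^N$, $N\ge2$, be a bounded connected open set with $C^2$ boundary $\Gamma$ and $0\in\Om$. Put $Q=\Om\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and
\[
\Om_\epsilon=\{x\in\Om:|x|<\epsilon\},\qquad \Om^\epsilon=\{x\in\Om:|x|>\epsilon\}.
\]
Let $A$ be a symmetric, Lipschitz, uniformly elliptic matrix function on $\overline\Om$. Let $a\in C^1((0,\infty))$ be positive. We always assume that
\begin{equation}\tag{H}
ra'(r)/a(r)\ \text{ is nonnegative, bounded and monotone for small } r>0 .
\end{equation}
This holds if $a(r)=r^\alpha\log^\gamma(1/r)$ near $0$, with $\alpha>0$ and $\gamma\in\R$. We write
\[
G(x)=a(|x|)A(x),\qquad |p|_G^2=Gp\cdot p,\qquad \cA z=\Div(G\nabla z).
\]
For a measurable set $\cD\subset Q$, the control system is
\begin{equation}\label{eq:z}
\begin{cases}
\partial_tz-\cA z=\mathbf 1_{\cD}\,g&\text{in }Q,\\
z=0&\text{on }\Sigma,\\
z(0)=z_0&\text{in }\Om,
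\end{cases}
\end{equation}
and the adjoint problem is
\begin{equation}\label{eq:w}
\begin{cases}
\partial_tw+\cA w=f&\text{in }Q,\\
w=0&\text{on }\Sigma,\\
w(T)=w_T&\text{in }\Om.
\end{cases}
\end{equation}
Here $z_0,w_T\in L^2(\Om)$ and $f,g\in L^2(Q)$. We denote by $\|\cdot\|$ and $(\cdot,\cdot)$ the norm and inner product of $L^2(\Om)$, and add a subscript for $L^2$ of another set. The space $\HH$ is the completion of $C_0^\infty(\Om)$ for the norm $(\|u\|^2+\int_\Om|\nabla u|_G^2)^{1/2}$. For $a=r^\alpha$, $0<\alpha<2$, it is the space used in \cite{WHLY}. Both problems have unique solutions in $C([0,T];L^2(\Om))\cap L^2(0,T;\HH)$.

\subsection{Carleman estimate and null controllability for the case of \texorpdfstring{$a(r)=r^\alpha$}{a power}}

Given an integer $k\ge2$, a function $\psi:\overline\Om\to[0,1]$ and $s\ge2$, set
\begin{equation}\label{eq:weights}
\begin{gathered}
\rho(t)=\frac{s}{1-(2t/T-1)^{2k}},\qquad \tau=\rho^k,\qquad \xi=\tau\psi,\\
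\sigma=2\tau-\xi,\qquad W=\rho\,(1+\xi)^{1-1/k}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:carleman}
Let $a(r)=r^\alpha$ with $0<\alpha<2$, and let $\om_0\subset\Om$ be any nonempty open set. There are an integer $k\ge2$ and a function $\psi\in C^2(\overline\Om;[0,1])$, comparable to $|x|^{k(2-\alpha)}$, with the following property. For each $T>0$ there are $C$ and $s_0$, depending only on $\Om,\om_0,A,\alpha,T$, such that for all $s\ge s_0$ and all solutions of \eqref{eq:w},
\begin{equation}\label{eq:carleman}
\begin{split}
&\iint_Qe^{-2\sigma}\Big(\tau^{-1}\big(w_t^2+|\cA w|^2\big)+W|\nabla w|_G^2+(1+\xi)W^2w^2\Big)dx\,dt\\
&\qquad\le C\iint_Qe^{-2\sigma}f^2\,dx\,dt+C\int_0^T\!\!\int_{\om_0}e^{-2\sigma}\tau^3w^2\,dx\,dt .
\end{split}
\end{equation}
\end{theorem}

On each $\Om^\epsilon$ the three weights on the left are comparable to the classical ones $\tau^{-1},\tau,\tau^3$. None of them vanishes at the origin, since $W\ge s$. This allows lower order terms.

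\begin{theorem}\label{thm:lower}
Let $a$ and $\om_0$ be as in Theorem \ref{thm:carleman}, let $T>0$, and suppose that $B_0\in L^\infty(Q)$ and $|x|^{-\alpha/2}B_1\in L^\infty(Q)^N$. There is $C>0$ such that every solution of $w_t+\cA w+B_1\cdot\nabla w-B_0w=0$, $w|_\Sigma=0$, satisfies
\begin{equation}\label{eq:obs2}
\|w(0)\|^2\le C\int_0^T\!\!\int_{\om_0}w^2\,dx\,dt .
\end{equation}
Consequently, for each $z_0\in L^2(\Om)$ there is $g\in L^2(Q)$ such that the solution of
\[
z_t-\cA z+\Div(B_1z)+B_0z=\mathbf 1_{\om_0}g,\qquad z|_\Sigma=0,\qquad z(0)=z_0,
\]
satisfies $z(T)=0$.
\end{theorem}

\subsection{The controllability criterion and the cost for the case of general \texorpdfstring{$a$}{a}}

The next result identifies the degeneracies which can be controlled from a distance.

\begin{theorem}\label{thm:criterion}
Under {\rm(H)}, the following statements are equivalent.
\begin{itemize}
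\item[(i)] $\displaystyle\int_0^1\frac{r}{a(r)}\,dr<\infty$.
\item[(ii)] For every $T>0$ and every measurable $\cD\subset Q$ of positive measure, there is $C_\cD$ such that all solutions of \eqref{eq:w} with $f=0$ satisfy
\begin{equation}\label{eq:obs1}
\|w(0)\|\le C_\cD\iint_\cD|w|\,dx\,dt .
\end{equation}
\item[(iii)] For all such $T,\cD$ and every $z_0\in L^2(\Om)$, there is $g\in L^\infty(Q)$ for which the solution of \eqref{eq:z} satisfies $z(T)=0$.
\item[(iv)] For some $T>0$ and some $\epsilon>0$, system \eqref{eq:z} with $\cD=\Om^\epsilon\times(0,T)$ is null controllable with controls in $L^2(Q)$.
\end{itemize}
The control in {\rm(iii)} can be chosen with $\|g\|_{L^\infty}\le C_\cD\|z_0\|$.
\end{theorem}

For $a=r^\alpha$ the criterion reads $\alpha<2$. If $a=r^2\log^\gamma(1/r)$ near $0$, or $a=r^2\log(1/r)(\log\log(1/r))^\gamma$ near $0$, it reads $\gamma>1$. It does not involve $A$, $N$ or $T$.

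Let $L$ be the self-adjoint Dirichlet realization of $-\cA$, and let $\Pi_\Lambda$ be its spectral projector on $[0,\Lambda]$.

\begin{theorem}\label{thm:cost}
Assume {\rm(H)} and $\lim_{r\to0}ra'(r)/a(r)<2$. Let $\om_0\subset\Om$ be measurable with positive measure. There is $C>0$ such that
\begin{equation}\label{eq:spectral}
\|u\|\le e^{C\sqrt\Lambda}\|u\|_{L^1(\om_0)}\qquad\text{for all }\Lambda\ge1,\ u\in\Ran\Pi_\Lambda,
\end{equation}
and such that, for every $T>0$, \eqref{eq:obs1} holds for $\cD=\om_0\times(0,T)$ with $C_\cD=e^{C(1+1/T)}$. If $\om_0$ is not dense in $\Om$, there is $c>0$ such that the best constant $C_\cD$ is at least $e^{c/T}$ for all small $T$.
\end{theorem}

\begin{remark}
Theorems \ref{thm:carleman} and \ref{thm:lower} concern powers and open sets, and they allow time-dependent perturbations. Theorems \ref{thm:criterion} and \ref{thm:cost} use the spectral theorem, and we do not claim them with lower order terms. When (i) fails, approximate controllability survives; see Remark \ref{rem:approx}.
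\end{remark}

\section{Well-posedness and preliminary results}

Functions of $r$ are evaluated at $r=|x|$. The letters $C,c$ denote positive constants which may change from line to line, and $\asymp$ means comparability. We put
\[
\ell(r)=\frac{a(r)}{r^2},\qquad \kappa(r)=2-\frac{ra'(r)}{a(r)}=-\frac{r\ell'(r)}{\ell(r)} .
\]
By (H), $a$ and $\kappa$ are bounded on $\Om$, and
\begin{equation}\label{eq:G}
|G|+|x||\nabla G|\le Ca .
\end{equation}

\subsection{Well-posedness}

A Cauchy sequence for the norm of $\HH$ converges in every $H^1(\Om^\epsilon)$. Hence $\HH$ embeds in $L^2(\Om)$, and $\int G\nabla u\cdot\nabla v$ is a Dirichlet form on it. Its operator is $L$. The semigroup $e^{-tL}$ preserves positivity and is contractive in $L^1$, $L^2$ and $L^\infty$. Lions' variational theorem gives existence and uniqueness for all the problems of Section 2, because $|B_1\cdot p|\le C|p|_G$. If $w_T\in\HH$, the solution of \eqref{eq:w} lies in $H^1(0,T;L^2(\Om))\cap L^2(0,T;D(L))$.

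Since $N\ge2$, the space $C_0^\infty(\Om\setminus\{0\})$ is dense in $H_0^1(\Om)$, and therefore in $\HH$. Elliptic regularity gives $D(L)\subset H^2(\Om^\epsilon)$ for all $\epsilon>0$. Multiplication by a function in $C^2(\overline\Om)$ whose gradient vanishes at $0$ preserves $D(L)$. We shall not need second derivatives of solutions near the origin.

\subsection{Some preliminaries}

\begin{lemma}\label{lem:hardy}
Let $\phi>0$ be locally Lipschitz on $(0,R)$, with $r\phi'\ge-\phi$ and $\phi/\ell$ bounded. If $v\in\HH$ has its support in $\{|x|<R\}$, then
\[
\int_\Om\phi v^2\le4\int_\Om\phi|x|^2|\nabla v|^2\le C_H\int_\Om\frac\phi\ell\,|\nabla v|_G^2,
\]
where $C_H\ge1$ depends only on $A$.
\end{lemma}

\begin{proof}
We have $\Div(\phi x)\ge\phi$. For smooth $v$ supported away from $0$ this gives $\int\phi v^2\le-2\int\phi v\,x\cdot\nabla v$. We conclude by the Cauchy--Schwarz inequality, density and Fatou's lemma.
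\end{proof}

For a vector field $Z$ and $p\in\R^N$, define
\[
H_Z(p)=\sum_{i,j}(Gp)_i\,(\partial_iZ_j)\,p_j-\tfrac12\big((Z\cdot\nabla)G\big)p\cdot p .
\]
For a scalar function $h$, and for the field $Z=x$, we have
\begin{equation}\label{eq:H}
\begin{gathered}
H_{hZ}(p)=hH_Z(p)+(Gp\cdot\nabla h)(Z\cdot p),\\
H_x(p)=\big(\tfrac12\kappa+O(|x|)\big)|p|_G^2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:rellich}
Assume $\inf_\Om\ell>0$. Let $Z$ be Lipschitz on $\overline\Om$ with $Z(0)=0$, and let $\nu$ be the outer normal. For $u\in D(L)$,
\begin{align}
2(Lu,Z\cdot\nabla u)&=\int_\Om\big(2H_Z(\nabla u)-\Div Z\,|\nabla u|_G^2\big)-\int_\Gamma (Z\cdot\nu)|\nabla u|_G^2,\label{eq:rellich}\\
2(u,Z\cdot\nabla u)&=-\int_\Om u^2\Div Z .\label{eq:rellich0}
\end{align}
\end{lemma}

\begin{proof}
If $Z$ vanishes near $0$, we integrate by parts, using $u\in H^2(\Om^\epsilon)$ and $\nabla u=(\partial_\nu u)\nu$ on $\Gamma$. In general, we apply this to $Z_\epsilon=(1-\chi(|x|/\epsilon))Z$. Here and below, $\chi:\R\to[0,1]$ is a fixed smooth function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Uniformly in $\epsilon$ we have $|Z_\epsilon|\le C|x|$ and $|\nabla Z_\epsilon|\le C$. By \eqref{eq:G}, $|H_{Z_\epsilon}(p)|\le C|p|_G^2$, and also $|Z_\epsilon\cdot p|\le C|p|_G$. Dominated convergence gives the result.
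\end{proof}

Write $Xv=x\cdot\nabla v+\frac N2v$, and still assume $\inf_\Om\ell>0$. Let $h=h(r)$ be locally Lipschitz with $h$ and $rh'$ bounded. Let $v\in D(L)$ have compact support in $\Om$, with $hv\in\HH$. We apply Lemma \ref{lem:rellich} with $Z=hx$ and use $(Lv,hv)=\int G\nabla v\cdot\nabla(hv)$. For $\mu\in\R$ this gives
\begin{equation}\label{eq:virial}
((L-\mu)v,hXv)=\int_\Om\Big(hH_x(\nabla v)+(G\nabla h\cdot\nabla v)Xv-\frac{rh'}2\big(|\nabla v|_G^2-\mu v^2\big)\Big).
\end{equation}

\begin{lemma}\label{lem:core}
Assume $\kappa(0+)>0$. There are $r_0,C>0$ such that, for $0<R\le r_0$, $\mu\in\R$ and $v\in D(L)$ supported in $\overline{\Om_R}$,
\[
\ell(R)\int_\Om\Big(|\nabla v|_G^2+\big(\ell(R)+|\mu|\big)v^2\Big)\le C\|(L-\mu)v\|^2 .
\]
\end{lemma}

\begin{proof}
Choose $r_0<\operatorname{dist}(0,\Gamma)$ so that $\ell$ decreases on $(0,r_0]$ and $H_x(p)\ge c|p|_G^2$ in $\Om_{r_0}$. Put $F=(L-\mu)v$ and $I=\int|\nabla v|_G^2$. Lemma \ref{lem:hardy} with $\phi=1$ gives $\|v\|^2+\|Xv\|^2\le CI/\ell(R)$. By \eqref{eq:virial} with $h=1$, we have $cI\le\|F\|\|Xv\|$. Thus $I\le C\|F\|^2/\ell(R)$ and $\|v\|\le C\|F\|/\ell(R)$. Finally, $|\mu|\|v\|^2=|I-(F,v)|\le C\|F\|^2/\ell(R)$.
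\end{proof}

The last two lemmas follow from known results and are proved in the Appendix.

\begin{lemma}\label{lem:two}
Let $\Phi$ be an entire function with values in a Hilbert space, and let $E\subset[-R,R]$ be measurable with $|E|\ge m_0R>0$. There is $\vartheta\in(0,1)$, depending only on $m_0$, such that
\[
\sup_{|y|\le R}\|\Phi(y)\|\le\Big(\sup_E\|\Phi\|\Big)^{\vartheta}\Big(\sup_{|y|\le2R}\|\Phi(y)\|\Big)^{1-\vartheta}\qquad(y\in\mathbb C).
\]
\end{lemma}

\begin{lemma}\label{lem:small}
Let $\mathcal B$ be a ball with closure in $\Om\setminus\{0\}$, and let $m_0,\epsilon,R>0$. There are $C>0$ and $\vartheta\in(0,1)$ such that
\[
\sup_{-R\le y\le R}\|\cos(y\sqrt L)u\|_{\Om^\epsilon}\le e^{C\sqrt\Lambda}\|u\|_{L^1(F)}^\vartheta\|u\|^{1-\vartheta}
\]
for all $\Lambda\ge1$, $u\in\Ran\Pi_\Lambda$ and measurable $F\subset\mathcal B$ with $|F|\ge m_0$.
\end{lemma}

\section{Carleman estimates}

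In this section $a=r^\alpha$ with $0<\alpha<2$, so $\ell=|x|^{\alpha-2}$. We fix a ball $\om$ with $\overline\om\subset\om_0\setminus\{0\}$.

\subsection{The weight functions}

\begin{lemma}\label{lem:weight}
There are an integer $k\ge2$ with $\lambda:=k(2-\alpha)\ge3$, a function $\psi\in C^2(\overline\Om;[0,1])$ and a Lipschitz function $b$ such that
\[
Z=G\nabla\psi,\qquad q=|\nabla\psi|_G^2,\qquad d=b-\cA\psi
\]
have the following properties.
\begin{itemize}
\item[(i)] $\psi\asymp|x|^\lambda$, $\ |x||\nabla\psi|+|x|^2|\nabla^2\psi|\le C\psi$, and $Z\cdot\nu<0$ on $\Gamma$.
\item[(ii)] $|b|+|x||\nabla b|\le C\psi\ell$ and $|d|\le C|x|\psi\ell$.
\item[(iii)] Almost everywhere in $\Om\setminus\om$, and for all $p\in\R^N$,
\[
2H_Z(p)+d|p|_G^2\ge c\,\psi\ell\,|p|_G^2,\qquad 2H_Z(\nabla\psi)-dq\ge c\,\psi^3\ell^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $|x|_0=(A(0)^{-1}x\cdot x)^{1/2}$. There is $\eta\in C^2(\overline\Om\setminus\{0\})$ which equals $\log|x|_0$ near $0$, equals $\operatorname{dist}(x,\Gamma)$ near $\Gamma$, and has no critical point outside $\om$. Indeed, take any function with the first two properties. Its critical points form a compact subset of $\Om\setminus\{0\}$. After a small compactly supported perturbation they are nondegenerate, hence finite in number. As in \cite{FI}, a compactly supported diffeomorphism of the connected set $\Om\setminus\{0\}$ moves them into $\om$.

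Put $Y=G\nabla\eta$, $q_0=|\nabla\eta|_G^2$ and $m=|x|^\alpha/|x|_0^2\asymp\ell$. Near $0$ we have $q_0\asymp\ell$ and
\[
Y=mx+Y_1,\qquad Y_1=|x|^\alpha(A-A(0))\nabla\eta,\qquad |Y_1|+|x||\nabla Y_1|\le C|x|^\alpha .
\]
Therefore $|H_{Y_1}(p)|\le C|x|\ell|p|_G^2$ and
\[
|(Gp\cdot\nabla m)(x\cdot p)|\le C\sqrt\ell\,|p|_G\,|mx\cdot p|\le C\sqrt\ell\,|p|_G|Y\cdot p|+C|x|\ell|p|_G^2 .
\]
Since $\Div(mx)=(N+\alpha-2)m$, the function $d_1=(N+\alpha-2)m-\Div Y$ satisfies $|d_1|\le C|x|\ell$ in $\Om$. By \eqref{eq:H} and Young's inequality there are $r_1,c_1,C_1>0$ such that, in $\Om_{r_1}$, $\eta=\log|x|_0$ and
\begin{equation}\label{eq:HY}
2H_Y(p)-|d_1||p|_G^2\ge c_1\ell|p|_G^2-C_1(Y\cdot p)^2 .
\end{equation}

Let $\zeta$ be smooth, with $0\le\zeta\le1$, $\zeta=0$ near $0$ and $\zeta=1$ outside $\Om_{r_1}$. Define $\psi(0)=0$ and
\[
\psi=e^{\lambda(\eta-\max\eta)},\qquad b=\lambda\psi\big((N+\alpha-2)m+\lambda(1+\zeta)q_0\big).
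\]
Then $Z=\lambda\psi Y$ and $d=\lambda\psi(d_1+\lambda\zeta q_0)$. For any fixed $\lambda\ge3$ this gives (i), (ii) and the stated regularity. By \eqref{eq:H},
\begin{align*}
\frac{2H_Z(p)+d|p|_G^2}{\lambda\psi}&=2H_Y(p)+d_1|p|_G^2+2\lambda(Y\cdot p)^2+\lambda\zeta q_0|p|_G^2,\\
\frac{2H_Z(\nabla\psi)-dq}{(\lambda\psi)^3}&=2H_Y(\nabla\eta)-d_1q_0+\lambda(2-\zeta)q_0^2 .
\end{align*}
In $\Om_{r_1}$, (iii) follows from \eqref{eq:HY} when $\lambda\ge C_1$, because $Y\cdot\nabla\eta=q_0$. In $\Om\setminus(\Om_{r_1}\cup\om)$ we have $\zeta=1$ and $q_0\ge c$, so the last terms dominate when $\lambda$ is large. We fix $k$ accordingly.
\end{proof}

\begin{remark}\label{rem:convex}
If $A$ is constant and $\psi=|x|^{2-\alpha}$, then $Z=(2-\alpha)Ax$ and
\[
H_Z(p)=(2-\alpha)|x|^\alpha\Big(|Ap|^2-\frac\alpha2\,\frac{Ax\cdot x}{|x|^2}\,Ap\cdot p\Big).
\]
This form takes negative values arbitrarily near $0$ as soon as the ratio of the extreme eigenvalues of $A$ exceeds $2/\alpha$.
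\end{remark}

We now use the weights \eqref{eq:weights}. Constants may depend on $T$ and $k$, but not on $s$. Since $\ell\asymp\psi^{-1/k}=\rho\,\xi^{-1/k}$ and $k\ge2$, we have
\begin{equation}\label{eq:scale}
\begin{gathered}
\xi\ell\le CW,\qquad W\le C\xi\ell\ \text{ where }\xi\ge1,\\
|\nabla\xi|_G^2=\tau^2q\le C\xi^2\ell\le C\xi W,\qquad \xi\ell^{3/2}+|\nabla W|_G\le CW^{3/2}.
\end{gathered}
\end{equation}
The flat minimum of $\rho$ at $T/2$ is chosen so that
\begin{equation}\label{eq:time}
|\tau'|\le Cs^{-1}\rho\tau,\qquad |\tau''|\le Cs^{-1/2}\rho\,(\rho+|\tau'|).
\end{equation}
To check this, put $y=2t/T-1$. Differentiation and $\rho\ge s$ give
\[
|\tau'|=\frac{4k^2}{Ts}|y|^{2k-1}\rho^{k+1},\qquad |\tau''|\le Cs^{-2}y^{2k-2}\rho^{k+2}.
\]
If $|y|\ge s^{-1/2}$, then $|\tau''|\le Cs^{-1/2}\rho|\tau'|$. Otherwise $\rho\le2s$, and $|\tau''|\le Cs^{-1}\rho^2$.

\subsection{Proofs of Theorems \ref{thm:carleman} and \ref{thm:lower}}

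\begin{proof}[Proof of Theorem \ref{thm:carleman}]
By density and lower semicontinuity we may assume $w_T\in\HH$. Let $u=e^{-\sigma}w$. Since $\sigma\ge\tau$, all the integrals below converge, and there are no boundary terms at $t=0,T$. Put $V=\tau^2q+\tau'(2-\psi)$ and
\[
P_1u=u_t-2\tau Z\cdot\nabla u-\tau bu,\qquad P_2u=\cA u+Vu .
\]
Then
\begin{equation}\label{eq:split}
P_1u+P_2u=e^{-\sigma}f-\tau d\,u .
\end{equation}
We shall use the quantities
\begin{gather*}
\cE=\iint_Q\big(W|\nabla u|_G^2+(1+\xi)W^2u^2\big),\qquad
\cE_K=\iint_{\{\xi\le K\}}\big(\rho|\nabla u|_G^2+\rho^2u^2\big),\\
\cE_\om=\int_0^T\!\!\int_\om\big(\tau|\nabla u|_G^2+\tau^3u^2\big).
\end{gather*}

\emph{Step 1: the scalar product.}
The fields $Z$ and $VZ$ are Lipschitz in $x$ and vanish at $0$. Lemma \ref{lem:rellich} and $Z\cdot\nu<0$ give
\begin{align*}
(u_t,P_2u)_Q&=-\frac12\iint_QV_tu^2,\\
(P_1u-u_t,\cA u)_Q&\ge\iint_Q\tau\big(2H_Z(\nabla u)+d|\nabla u|_G^2+u\,G\nabla b\cdot\nabla u\big),\\
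(P_1u-u_t,Vu)_Q&=\iint_Q\tau\,(Z\cdot\nabla V-d\,V)u^2 .
\end{align*}
Differentiating $q=G^{-1}Z\cdot Z$ shows that $Z\cdot\nabla q=2H_Z(\nabla\psi)$. Hence
\[
(P_1u,P_2u)_Q\ge\iint_Q\Big(\tau\big(2H_Z(\nabla u)+d|\nabla u|_G^2\big)+\tau^3\big(2H_Z(\nabla\psi)-dq\big)u^2\Big)+\mathcal R,
\]
where
\[
\mathcal R=\iint_Q\tau u\,G\nabla b\cdot\nabla u-\iint_Q\Big(2\tau\tau'q+(2-\psi)\big(\tau\tau'd+\tfrac12\tau''\big)\Big)u^2 .
\]
By Lemma \ref{lem:weight}(iii), the main integrand is at least $c(\xi\ell|\nabla u|_G^2+\xi^3\ell^2u^2)$ outside $\om$. With \eqref{eq:scale} we obtain
\begin{equation}\label{eq:product}
(P_1u,P_2u)_Q\ge c\,\cE-C\cE_1-C\cE_\om-|\mathcal R| .
\end{equation}

\emph{Step 2: the remainder.}
Multiply the identity $\tau'(2-\psi)u=P_2u-\cA u-\tau^2qu$ by $\operatorname{sgn}(\tau')Wu$ and integrate by parts in $x$. Since $2-\psi\ge1$, \eqref{eq:scale} gives
\begin{equation}\label{eq:tauprime}
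\iint_Q|\tau'|Wu^2\le C\big(\|P_2u\|_Q^2+\cE\big).
\end{equation}
Let $0<\varepsilon<1$. We have $\tau|\nabla b|_G\le C\xi\ell^{3/2}\le CW^{3/2}$, so the first integral in $\mathcal R$ is bounded by $\varepsilon\cE+C_\varepsilon\|Wu\|_Q^2$. Next, $q+|d|\le C|x|\psi\ell$, because $\psi\le C|x|$. By \eqref{eq:scale} and \eqref{eq:time},
\[
\tau|\tau'|(q+|d|)\le
\begin{cases}
C\varepsilon|\tau'|W,&|x|\le\varepsilon,\\
Cs^{-1}\tau^3\le C_\varepsilon s^{-1}\xi W^2,&|x|>\varepsilon .
\end{cases}
\]
Finally, $|\tau''|\le Cs^{-1/2}(W^2+|\tau'|W)$. Using \eqref{eq:tauprime}, we get
\[
|\mathcal R|\le(C\varepsilon+C_\varepsilon s^{-1/2})\big(\|P_2u\|_Q^2+\cE\big)+C_\varepsilon\|Wu\|_Q^2 .
\]
Moreover $|\tau d|\le CW$, and for every $K_0\ge1$,
\[
\|Wu\|_Q^2\le K_0^{-1}\cE+(1+K_0)^2\cE_{K_0}.
\]
We take the squared norm of \eqref{eq:split} and insert \eqref{eq:product}. We fix $\varepsilon$ small and then $K_0$ large. For all large $s$ the result is
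\begin{equation}\label{eq:outer}
\|P_1u\|_Q^2+\|P_2u\|_Q^2+\cE\le C\big(\|e^{-\sigma}f\|_Q^2+\cE_\om+\cE_{K_0}\big).
\end{equation}

\emph{Step 3: the core.}
Let $K>K_0$. The constants $C$ in this step do not depend on $K$. Put
\[
\widetilde w=e^{-2\tau}w=e^{-\xi}u,\qquad \chi_K=\chi(\xi/K),\qquad v=\chi_K\widetilde w .
\]
Then $v_t-(L-2\tau')v=F$, where
\[
F=\chi_Ke^{-2\tau}f+2G\nabla\chi_K\cdot\nabla\widetilde w+(\partial_t\chi_K+\cA\chi_K)\widetilde w .
\]
Integration by parts in time gives
\[
\|F\|_Q^2=\|v_t\|_Q^2+\|(L-2\tau')v\|_Q^2-2\iint_Q\tau''v^2 .
\]
The function $v(t)$ is supported in the ball of radius $R(t)=(CK/\tau)^{1/\lambda}$, and $\ell(R(t))\ge cK^{-1/2}\rho$. If $s$ is large in terms of $K$, then $R(t)\le r_0$ for all $t$. We apply Lemma \ref{lem:core} with $\mu=2\tau'(t)$ and use \eqref{eq:time}:
\[
\frac1K\iint_Q\big(\rho|\nabla v|_G^2+\rho(\rho+|\tau'|)v^2\big)\le C\|F\|_Q^2+Cs^{-1/2}\iint_Q\rho(\rho+|\tau'|)v^2 .
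\]
The last term is absorbed when $s$ is large in terms of $K$. On $\{\xi\le K_0\}$ we have $u=e^\xi v$ and $|\nabla\xi|_G^2\le C\rho$. Therefore
\[
\cE_{K_0}\le CK\|F\|_Q^2 .
\]
The derivatives of $\chi_K$ are supported in $\{K\le\xi\le2K\}$. On this set $\ell\le C\rho$, and so
\begin{gather*}
|\nabla\chi_K|_G^2+|\cA\chi_K|+|\partial_t\chi_K|\le C\rho,\\
|\widetilde w|\le e^{-K}|u|,\qquad |\nabla\widetilde w|_G\le Ce^{-K}\big(|\nabla u|_G+K\sqrt\rho\,|u|\big).
\end{gather*}
Since $e^{-2\tau}\le e^{-\sigma}$ and $\rho\le W$, we conclude that
\[
\cE_{K_0}\le CK\|e^{-\sigma}f\|_Q^2+CK^3e^{-2K}\cE .
\]
We fix $K$ so large that the last term is absorbed in \eqref{eq:outer}, and then we fix $s_0$. This removes $\cE_{K_0}$ from \eqref{eq:outer}.

\emph{Step 4: conclusion.}
Let $\zeta_0\in C_0^\infty(\om_0\setminus\{0\})$ equal $1$ on $\om$. Multiply $P_2u$ by $\tau\zeta_0^2u$ and integrate by parts. As $|V|\le C\tau^2$, for every $\varepsilon>0$ we get
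\[
\cE_\om\le\varepsilon\|P_2u\|_Q^2+C_\varepsilon\int_0^T\!\!\int_{\om_0}\tau^3u^2 .
\]
Thus the left side of \eqref{eq:outer} is bounded by the right side of \eqref{eq:carleman}. It remains to return to $w$. We have
\[
e^{-\sigma}\nabla w=\nabla u-u\nabla\xi,\qquad e^{-\sigma}w_t=P_1u+2\tau Z\cdot\nabla u+\tau bu+\tau'(2-\psi)u .
\]
By \eqref{eq:scale}, $\iint_Qe^{-2\sigma}W|\nabla w|_G^2\le C\cE$. By \eqref{eq:scale}, \eqref{eq:time} and $\xi\le\tau$,
\[
\tau^{-1}e^{-2\sigma}w_t^2\le C\big(|P_1u|^2+W|\nabla u|_G^2+W^2u^2+|\tau'|Wu^2\big).
\]
Now \eqref{eq:tauprime} and $\cA w=f-w_t$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply \eqref{eq:carleman} with $f=B_0w-B_1\cdot\nabla w$. Since $f^2\le C(w^2+|\nabla w|_G^2)$ and $W\ge s$, the source term is absorbed for a large fixed $s$. The function $\tau^3e^{-2\sigma}$ is bounded, and $e^{-2\sigma}$ is bounded below for $T/4\le t\le3T/4$. Hence $\int_{T/4}^{3T/4}\|w\|^2\le C\int_0^T\!\int_{\om_0}w^2$. The energy inequality $\|w(0)\|\le C\|w(t)\|$ gives \eqref{eq:obs2}.

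For any control $g$ we have
\begin{equation}\label{eq:duality}
(z(T),w_T)=(z_0,w(0))+\int_0^T\!\!\int_{\om_0}gw .
\end{equation}
By \eqref{eq:obs2}, the functional $w|_{\om_0\times(0,T)}\mapsto-(z_0,w(0))$ is well defined and bounded in the $L^2$ norm. A function $g$ representing it gives $z(T)=0$.
\end{proof}

\section{Observability from measurable sets}

\subsection{The case of \texorpdfstring{$\int_0^1r/a(r)\,dr<\infty$}{a convergent integral}}

In this case $\int_0^1dr/(r\ell)<\infty$, so $\ell$ is unbounded near $0$. Since $\kappa$ is monotone, either $\kappa\le0$ near $0$ or $\kappa>0$ near $0$. The first alternative would make $\ell$ bounded near $0$. Hence $\kappa>0$ near $0$ and $\ell(0+)=\infty$. Lemma \ref{lem:hardy} with $\phi=1$ now shows that $L\ge\mu_1$ for some $\mu_1>0$.

We begin with a resolvent estimate. The number $S_j$ plays the role of the time needed by a wave of frequency $2^j$ to leave the degenerate region.

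\begin{lemma}\label{lem:resolvent}
There are a set $\cO=\Om^\epsilon$ with $\epsilon>0$, a constant $C$ and numbers $S_j$, $j\ge0$, with
\begin{equation}\label{eq:Sj}
1\le S_j\le S_{j+1}\le4S_j,\qquad \sum_j2^{-j}S_j<\infty,
\end{equation}
such that, for $u\in D(L)$ and $0\le\mu\le4^{j+1}$,
\begin{equation}\label{eq:resolvent}
\sqrt\mu\,\|u\|\le CS_j\big(\|(L-\mu)u\|+2^j\|u\|_\cO\big).
\end{equation}
If $\kappa(0+)>0$, one can take $S_j=1$.
\end{lemma}

\begin{proof}
\emph{Step 1: localization.}
For Lipschitz $\varphi$ and $u\in D(L)$,
\begin{equation}\label{eq:ims}
\int_\Om|\nabla(\varphi u)|_G^2=\mu\|\varphi u\|^2+((L-\mu)u,\varphi^2u)+\int_\Om|\nabla\varphi|_G^2u^2 .
\end{equation}
For a small $r_0$ and $\cO=\Om^{r_0/4}$, this gives
\[
\|u\|_{H^1(\Om^{r_0/2})}\le C\big(\|(L-\mu)u\|+2^j\|u\|_\cO\big).
\]
Multiply $u$ by a function in $C_0^\infty(\Om_{r_0})$ equal to $1$ on $\Om_{r_0/2}$. The last bound controls the commutator with $L$. So it suffices to prove
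\begin{equation}\label{eq:local}
\sqrt\mu\,\|v\|\le CS_j\|F\|,\qquad F=(L-\mu)v,
\end{equation}
for $v\in D(L)$ with compact support in $\Om_{r_0}$. If $\kappa(0+)>0$, Lemma \ref{lem:core} gives this with $S_j=1$. It is also clear for $\mu\le\mu_1/2$. From now on $\mu>\mu_1/2$ and $\kappa(0+)=0$, so that $\kappa$ is positive and nondecreasing near $0$.

\emph{Step 2: the multiplier.}
Take $r_0$ so small that $\kappa$ is nondecreasing and $0<\kappa\le\frac12$ on $(0,r_0]$. For $r'<r\le r_0$ we have $\ell(r')\le\ell(r)(r/r')^{\kappa(r)}$. Therefore
\[
\frac1{\kappa(r)\ell(r)}\le\int_0^r\frac{dr'}{r'\ell(r')}\le C .
\]
Since $\ell\le Cr^{-1/2}$, it follows that $\kappa\ge c\sqrt r$. By \eqref{eq:H} we can decrease $r_0$ so that $H_x(p)\ge\frac14\kappa|p|_G^2$ in $\Om_{r_0}$.

The function $\kappa$ need not be differentiable, so we introduce
\[
\bar\kappa(r)=\Big(\frac1r\int_0^r\sqrt\kappa\Big)^2,\qquad \bar\ell(r)=\ell(r_0)\exp\int_r^{r_0}\bar\kappa(r')\frac{dr'}{r'} .
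\]
The monotonicity of $\kappa$ and the identity $r(\sqrt{\bar\kappa})'=\sqrt\kappa-\sqrt{\bar\kappa}$ give
\begin{equation}\label{eq:kbar}
\tfrac14\kappa(r/2)\le\bar\kappa\le\kappa,\qquad 0\le r\bar\kappa'\le2\sqrt{\kappa\bar\kappa},\qquad \int_0^{r_0}(\kappa-\bar\kappa)\frac{dr}r\le2 .
\end{equation}
In particular $e^{-2}\ell\le\bar\ell\le\ell$ and $\bar\kappa\ell\ge c$. For $\beta\in(0,\frac12]$, to be chosen, set
\[
h=\min\big(\bar\ell/\mu,\ \mu/\bar\ell\big)^\beta,\qquad M(\mu)=\sup_{0<r\le r_0}\frac h{\bar\kappa\ell}<\infty .
\]
Then $h\le1$ and $|rh'|\le\beta\bar\kappa h$. We extend $h$ by a constant for $r\ge r_0$.

\emph{Step 3: the weighted estimate.}
Put
\[
I=\int_\Om\kappa h|\nabla v|_G^2,\qquad J=\mu\int_\Om\bar\kappa hv^2 .
\]
Until $\beta$ is fixed, the constants are independent of $\beta$. They never depend on $\mu$. Lemma \ref{lem:hardy} applies with $\phi=\ell$ and with $\phi=\bar\kappa h\ell$. The first choice shows that $hv$ and $\bar\kappa hv$ belong to $\HH$. The second gives
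\begin{equation}\label{eq:whardy}
\int_\Om\bar\kappa h\ell\,\big(v^2+|Xv|^2\big)\le CI .
\end{equation}
By \eqref{eq:kbar}, $|\nabla(\bar\kappa h)|_G\le Ch\sqrt{\kappa\bar\kappa\ell}$. Testing $(L-\mu)v=F$ with $\bar\kappa hv$ and using \eqref{eq:whardy}, we find
\[
J\le CI+\|F\|\|hv\| .
\]
Since $|\nabla h|_G\le C\beta\bar\kappa h\sqrt\ell$, \eqref{eq:virial} and \eqref{eq:whardy} give
\[
\tfrac14I\le\|F\|\|hXv\|+C\beta(I+J).
\]
We now fix $\beta$ small and obtain $I+J\le C\|F\|(\|hv\|+\|hXv\|)$. By the definition of $M=M(\mu)$ we have $h^2\le M\bar\kappa h\ell$. Hence $\|hv\|^2+\|hXv\|^2\le CMI$, and
\[
I+J\le CM\|F\|^2 .
\]

Let $K=4C_H$. On $\{\ell\le K\mu\}$ we have $h^2\ge c\ell/\mu$, because $2\beta\le1$. There $1\le CM\mu\bar\kappa h$, so
\[
\int_{\{\ell\le K\mu\}}v^2\le CMJ\le CM^2\|F\|^2 .
\]
For the remaining region take $\varphi=1-\chi(2\ell/(K\mu))$. It vanishes where $\ell\le K\mu/2$, equals $1$ where $\ell\ge K\mu$, and satisfies $|\nabla\varphi|_G^2\le C\mu$. Lemma \ref{lem:hardy} with $\phi=\ell$ gives $2\mu\|\varphi v\|^2\le\int|\nabla(\varphi v)|_G^2$. By \eqref{eq:ims},
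\[
\|\varphi v\|^2\le\mu^{-2}\|F\|^2+C\int_{\{\ell\le K\mu\}}v^2 .
\]
Altogether, $\sqrt\mu\|v\|\le C(1+\sqrt\mu M(\mu))\|F\|$.

\emph{Step 4: summability.}
Set $S_j=1+2^jM(4^j)$. The function $\mu^\beta M(\mu)$ is nondecreasing and $\mu^{-\beta}M(\mu)$ is nonincreasing. This proves \eqref{eq:local} and the first part of \eqref{eq:Sj}.

Define $R_i\le r_0$ by $\ell(R_i)=4^i\ell(r_0)$ for $i\ge0$, and put $q_i=\int_{R_{i+3}}^{R_{i+2}}dr/(r\ell)$. Then $\sum q_i<\infty$, $R_{i+1}\le R_i/2$, and
\[
\log4=\int_{R_{i+3}}^{R_{i+2}}\kappa\,\frac{dr}r\le\kappa(R_{i+2})\,\ell(R_{i+3})\,q_i .
\]
For $r\in[R_{i+1},R_i]$ we have $\bar\kappa(r)\ge\frac14\kappa(R_{i+2})$ and $\ell(r)\ge\ell(R_{i+3})/64$. So $1/(\bar\kappa\ell)\le Cq_i$ on this interval. If $\mu=4^j$, then $h\le C4^{-\beta|i-j|}$ there. It follows that
\[
\sum_jM(4^j)\le C\sum_{i,j}4^{-\beta|i-j|}q_i<\infty .\qedhere
\]
\end{proof}

We introduce $\delta_j=2^{-j}S_j$ and $n_j=2^jS_j$. They satisfy
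\begin{equation}\label{eq:nj}
\begin{gathered}
n_j=4^j\delta_j=S_j^2/\delta_j,\qquad 1/\delta_j\le2^j\le n_j,\\
n_{j+1}\le8n_j,\qquad \sum_j\delta_j<\infty .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:wave}
There are $C,C_0>0$ such that, for all $j\ge0$ and $u\in\Ran\Pi_{4^j}$,
\[
\|u\|\le Cn_j\sup\big\{\|\cos(y\sqrt L)u\|_\cO:\ y\in\R,\ |y|\le C_0S_j\big\}.
\]
\end{lemma}

\begin{proof}
For $S\ge1+\mu_1^{-1/2}$, put $v(y)=\chi(|y|/S)\cos(y\sqrt L)u$ and $F=v''+Lv$. Since $L\ge\mu_1$, the spectral theorem gives
\[
\int_\R\|F\|^2dy\le\frac CS\|\sqrt Lu\|^2,\qquad \int_{-S}^S\|v'\|^2dy\ge\frac S2\|\sqrt Lu\|^2 .
\]
The Fourier transforms in $y$ satisfy $\widehat F(\zeta)=(L-\zeta^2)\widehat v(\zeta)$. We claim that
\[
|\zeta|\,\|\widehat v(\zeta)\|\le CS_j\|\widehat F(\zeta)\|+Cn_j\|\widehat v(\zeta)\|_\cO .
\]
For $\zeta^2\le4^{j+1}$ this is \eqref{eq:resolvent}. For larger $\zeta^2$ we have $\|\widehat F\|\ge\frac34\zeta^2\|\widehat v\|$, because $\widehat v\in\Ran\Pi_{4^j}$. Plancherel's theorem now yields
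\[
S\|\sqrt Lu\|^2\le\frac{CS_j^2}S\|\sqrt Lu\|^2+Cn_j^2S\sup_{|y|\le2S}\|\cos(y\sqrt L)u\|_\cO^2 .
\]
Take for $S$ a large fixed multiple of $S_j$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $\mathcal B$ and $m_0$ be as in Lemma \ref{lem:small}. There is $C>0$ with the following property. Let $E\subset(0,\delta_j)$ have measure at least $\delta_j/2$. Let $F_t\subset\mathcal B$, $t\in E$, be the sections of a measurable set, with $|F_t|\ge m_0$. Then
\[
\|u\|\le e^{Cn_j}\int_E\|e^{-tL}u\|_{L^1(F_t)}\,dt\qquad\text{for all }u\in\Ran\Pi_{4^j}.
\]
\end{lemma}

\begin{proof}
Let $\|u\|=1$, and call the integral $\cI$. On a subset of $E$ of measure at least $\delta_j/4$, the integrand is at most $4\cI/\delta_j\le4n_j\cI$. For these $t$, Lemma \ref{lem:small} at $y=0$ gives $\|e^{-tL}u\|_\cO\le e^{Cn_j}\cI^\vartheta$.

The function $t\mapsto e^{-tL}u$ is entire, and its norm is at most $e^{2n_j}$ for $|t|\le2\delta_j$. By Lemma \ref{lem:two}, $\|e^{-tL}u\|_\cO\le e^{Cn_j}\cI^{\vartheta'}$ on the disc $|t|\le\delta_j$, with $\vartheta'>0$ independent of $j$. Cauchy's inequalities give
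\[
\|L^iu\|_\cO\le i!\,\delta_j^{-i}e^{Cn_j}\cI^{\vartheta'},\qquad i\ge0 .
\]
Since $i!/(2i)!\le1/i!$, summing the cosine series yields
\[
\|\cos(y\sqrt L)u\|_\cO\le e^{y^2/\delta_j}e^{Cn_j}\cI^{\vartheta'} .
\]
For $|y|\le C_0S_j$ we have $y^2/\delta_j\le C_0^2n_j$. So Lemma \ref{lem:wave} gives $1\le e^{Cn_j}\cI^{\vartheta'}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}, {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)}$\Rightarrow${\rm(iv)}]
We reverse time, so that $w(t)=e^{-tL}w(0)$. We must bound $\|w(T)\|$ by a multiple of $\cI=\iint_\cD|w|$.

By Fubini's theorem there are a ball $\mathcal B$ with closure in $\Om\setminus\{0\}$, a number $m_0>0$ and a set $E\subset(0,T)$ of positive measure such that $F_t=\{x\in\mathcal B:(x,t)\in\cD\}$ has measure at least $m_0$ for $t\in E$. By the Lebesgue density theorem there are $\delta_*>0$ and a compact set $E'\subset[0,T]$ of positive measure such that
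\[
|E\cap(t-\delta,t)|\ge\delta/2\qquad\text{for }t\in E',\ 0<\delta\le\delta_* .
\]

Let $K>0$, $\delta_j\le\delta_*$, $t\in E'$ and $0\le t'\le t-(K+1)\delta_j$. On $[t-\delta_j,t]$ we have $\|(1-\Pi_{4^j})w\|\le e^{-Kn_j}\|w(t')\|$. Apply Lemma \ref{lem:low} to $\Pi_{4^j}w(t-\delta_j)$, and write $\Pi_{4^j}w=w-(1-\Pi_{4^j})w$ in the integral. We obtain
\begin{equation}\label{eq:step}
\|w(t)\|\le e^{C_2n_j}\big(\cI+e^{-Kn_j}\|w(t')\|\big),
\end{equation}
where $C_2$ depends only on $L,\mathcal B,m_0$. Fix $K=8C_2+7$. By \eqref{eq:nj} there is $j_0\ge0$ with
\begin{equation}\label{eq:j0}
(K+1)\sum_{j\ge j_0}\delta_j<\min(|E'|,\delta_*).
\end{equation}
Define
\[
t_{j_0}=\max E',\qquad t_{j+1}=\max\big(E'\cap[0,t_j-(K+1)\delta_j]\big).
\]
The $j$th step discards a part of $E'$ of measure at most $(K+1)\delta_j$. By \eqref{eq:j0}, the sets above are never empty.

Put $y_j=e^{-(C_2+1)n_j}\|w(t_j)\|$. Since $(K+1)n_j\ge(C_2+1)n_{j+1}$, \eqref{eq:step} gives $y_j\le e^{-n_j}\cI+y_{j+1}$. We have $y_j\to0$ and $\sum e^{-n_j}\le1$. Summation yields
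\begin{equation}\label{eq:final}
\|w(T)\|\le\|w(t_{j_0})\|\le e^{(C_2+1)n_{j_0}}\,\cI .
\end{equation}
This proves (ii).

Return to the original time variable. By (ii) and the Hahn--Banach theorem, the functional $w|_\cD\mapsto-(z_0,w(0))$ is represented by some $g\in L^\infty(\cD)$ with $\|g\|_{L^\infty}\le C_\cD\|z_0\|$. Identity \eqref{eq:duality}, with $\cD$ in place of $\om_0\times(0,T)$, gives $z(T)=0$. This is (iii), and (iv) is a special case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
Here $\kappa(0+)>0$. So (i) holds, $S_j=1$, $n_j=2^j$ and $\delta_j=2^{-j}$. Choose a ball $\mathcal B$ with closure in $\Om\setminus\{0\}$ such that $F=\om_0\cap\mathcal B$ has positive measure. Lemma \ref{lem:wave} and Lemma \ref{lem:small} with $R=C_0$ give
\[
\|u\|\le e^{C2^j}\|u\|_{L^1(F)}^\vartheta\|u\|^{1-\vartheta},\qquad u\in\Ran\Pi_{4^j}.
\]
This implies \eqref{eq:spectral}. In the preceding proof we can take $E=(0,T)$, $E'=[T/2,T]$ and $\delta_*=T/2$. Then \eqref{eq:j0} holds with $2^{j_0}\le C(1+1/T)$, and \eqref{eq:final} gives the upper bound for $C_\cD$.

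For the lower bound, take a ball $B(x_0,2R)\subset\Om\setminus\overline{\om_0}$ and a function $u$ with $\|u\|=1$ supported in $B(x_0,R)$. Let $w=e^{-tL}u$ and $\varphi(x)=\operatorname{dist}(x,B(x_0,R))$. For $\theta>0$, the energy identity and the boundedness of $G$ give $\frac d{dt}\|e^{\theta\varphi}w\|^2\le2C\theta^2\|e^{\theta\varphi}w\|^2$. Hence $\|w(t)\|_{\om_0}\le e^{C\theta^2T-\theta R}$ for $t\le T$. With $\theta=R/(2CT)$ this bound is $e^{-c/T}$. Since $\|w(T)\|\to1$ as $T\to0$, the claim follows.
\end{proof}

\subsection{The case of \texorpdfstring{$\int_0^1r/a(r)\,dr=\infty$}{a divergent integral}}

We show that null controllability forces $L^{-1}$ to be bounded on $L^\infty(\Om)$, and that this is impossible when the integral diverges.

\begin{proof}[Proof of Theorem \ref{thm:criterion}, {\rm(iv)}$\Rightarrow${\rm(i)}]
By the duality between null controllability and observability, (iv) gives
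\begin{equation}\label{eq:nec}
\|e^{-TL}u\|^2\le C\int_0^T\|e^{-tL}u\|_{\Om^\epsilon}^2dt,\qquad u\in L^2(\Om).
\end{equation}
Extend $e^{-tL}|u|$ by zero and $G$ by the identity outside $\Om$. We get a nonnegative subsolution of a uniformly parabolic equation in $\{|x|>\epsilon/2\}$. Its $L^1$ norm at each time is at most $\|u\|_{L^1}$. Moser's local $L^1$--$L^\infty$ bound for subsolutions (see \cite[Chapter VI]{Li}) gives
\[
|e^{-tL}u|\le e^{-tL}|u|\le C\|u\|_{L^1}\qquad\text{in }\Om^\epsilon\times[1,T+1].
\]
Applying \eqref{eq:nec} to $e^{-L}u$, we see that $e^{-(T+1)L}$ is bounded from $L^1$ to $L^2$. By duality it is bounded from $L^2$ to $L^\infty$. As $|\Om|<\infty$, it is a Hilbert--Schmidt operator, so $L$ has discrete spectrum. An element of $\ker L$ is constant on $\Om\setminus\{0\}$ and has zero trace. Hence $L\ge\mu_1>0$. It follows that $\|e^{-tL}\|_{L^\infty\to L^\infty}\le Ce^{-\mu_1t}$, and integration in $t$ gives
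\begin{equation}\label{eq:Linfty}
\|\Theta\|_{L^\infty}\le C\|L\Theta\|_{L^\infty},\qquad\Theta\in D(L).
\end{equation}

Fix $j_1$ with $2^{1-j_1}<\operatorname{dist}(0,\Gamma)$, and consider
\[
\Theta_n(x)=\sum_{j=j_1}^n\frac{\chi(2^j|x|)}{\ell(2^{-j})}\in D(L).
\]
The image of the $j$th term under $\cA$ is supported in $\{2^{-j}\le|x|\le2^{1-j}\}$. On this annulus $\ell\asymp\ell(2^{-j})$, because $\kappa$ is bounded. By \eqref{eq:G}, $\|L\Theta_n\|_{L^\infty}$ is bounded independently of $n$. Near the origin $\Theta_n=\sum_{j=j_1}^n1/\ell(2^{-j})$. So \eqref{eq:Linfty} implies $\sum_j1/\ell(2^{-j})<\infty$, which is equivalent to (i).
\end{proof}

\begin{remark}\label{rem:approx}
Under (H) alone, \eqref{eq:z} is approximately controllable from $\om_0\times(0,T)$ whenever $|\om_0|>0$. Indeed, suppose that $e^{-tL}u=0$ on $\om_0\times(0,T)$. By analyticity this holds for all $t>0$. The injectivity of the Laplace transform gives $\Pi_\Lambda u=0$ on $\om_0$ for every $\Lambda$. Lemma \ref{lem:small} then gives $\Pi_\Lambda u=0$ on every $\Om^\epsilon$, so $u=0$.
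\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:two}]
This is the classical two-constants theorem. By scaling and continuity we may assume that $R=1$, that $E$ is compact, and that $\sup_{|y|\le2}\|\Phi\|=1$. Let $P$ be the Green potential, in the disc $|y|<2$, of the length measure on $E$. It is continuous, harmonic off $E$ and zero on $|y|=2$. It is bounded by an absolute constant $C_*$, and $P\ge c|E|$ for $|y|\le1$. The function $\log\|\Phi\|$ is subharmonic. The maximum principle gives $\log\|\Phi\|\le C_*^{-1}P\log\sup_E\|\Phi\|$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
We use two published results.

(a) \cite[Theorem 5.1]{LM}. Let $\mathcal U\subset\R^n$ be a bounded domain and $\mathcal K\subset\mathcal U$ a compact set. Let $U$ solve $\Div(\mathsf A\nabla U)=0$ in $\mathcal U$, with $\mathsf A$ symmetric, Lipschitz and uniformly elliptic. If $E\subset\mathcal K$ has $(n-1)$-dimensional Hausdorff content at least $m_1>0$, then
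\begin{equation}\label{eq:LM}
\sup_{\mathcal K}|\nabla U|\le C\Big(\sup_E|\nabla U|\Big)^\vartheta\Big(\sup_{\mathcal U}|\nabla U|\Big)^{1-\vartheta},
\end{equation}
where $C$ and $\vartheta\in(0,1)$ depend only on $\mathsf A,\mathcal U,\mathcal K,m_1$.

(b) \cite[Section 3]{BM}. For such an operator, near each point of a $C^2$ boundary there are $W^{2,\infty}$ coordinates in which the boundary is flat and the mixed normal-tangential coefficients vanish on it. In these coordinates, the odd reflection of a solution with zero boundary values solves an equation of the type considered in (a).

We may decrease $\epsilon$ so that $\epsilon<\operatorname{dist}(0,\Gamma)$ and $\overline{\mathcal B}\subset\Om^\epsilon$. Let $\|u\|=1$ and, as in \cite{LR,BM}, put
\[
U(\cdot,y)=\sum_{i\ge0}\frac{y^{2i+1}}{(2i+1)!}L^iu .
\]
This function is entire in $y$, with $\|U(\cdot,y)\|\le|y|e^{|y|\sqrt\Lambda}$. For real $y$ it solves $\partial_y^2U+\cA U=0$ and vanishes on $\Gamma\times\R$. At $y=0$ we have $U=0$ and $|\nabla_{x,y}U|=|u|$.

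Take $\mathcal U=\Om^{\epsilon/2}\times(-2,2)$, which is connected, and
\[
E=\big\{x\in F:|u(x)|\le2\|u\|_{L^1(F)}/m_0\big\}\times\{0\}.
\]
The set $E$ has $N$-dimensional Hausdorff content at least $cm_0$. By (a), \eqref{eq:LM} holds for every compact subset of $\mathcal U$. It also holds for $\mathcal K=\overline{\Om^\epsilon}\times[-1,1]$. To see this, cover $\Gamma\times[-1,1]$ by finitely many charts given by (b) in the variable $x$. In each chart apply (a) to the reflected solution, starting from a ball in the interior of $\mathcal U$.

The elliptic $C^1$ estimates up to $\Gamma$ give
\[
\sup_{\mathcal U}|\nabla_{x,y}U|\le C\|U\|_{\Om^{\epsilon/4}\times(-3,3)}\le Ce^{3\sqrt\Lambda}.
\]
Since $U(\cdot,0)=0$, we conclude that $\|U(\cdot,y)\|_{\Om^\epsilon}\le e^{C\sqrt\Lambda}\|u\|_{L^1(F)}^\vartheta$ for $-1\le y\le1$. By Lemma \ref{lem:two}, the same bound holds on the complex disc $|y|\le R+1$, with new $C$ and $\vartheta$. Cauchy's inequality transfers it to $\partial_yU=\cosh(y\sqrt L)u$ on $|y|\le R$. Taking $y$ purely imaginary proves the lemma.
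\end{proof}

\end{document}
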